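# Cyclic Wrap-Around Multi-Access Coded Caching with Private Caches: Exact and Asymptotically Exact Rates for Large Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files serves $K$ users. Each user has a private cache of size $M_p$ and reads $L$ neighboring access caches of size $M_a$ in a cyclic wrap-around fashion. We assume $L<K\le N$ and write $\epsilon=1-(LM_a+M_p)/N$. The scheme of Singh, Mahesh and Rajan for this network is known to be optimal for $\epsilon\le 1/K$. We give new schemes, together with lower bounds that hold for arbitrary placement. They determine the optimal worst-case rate exactly when $\epsilon\le 1/3$ and $M_p\ge\binom L2\epsilon^2N$. They determine it within a factor $1+O(1/K)$, for any $M_p$, when $\epsilon\le L^L/(L+1)^{L+1}$. When $\epsilon$, $L/K$ and $M_p/M_a$ all tend to zero, the optimal rate is asymptotic to $\sum_{j\ge0}(\epsilon-j(M_a+M_p)/N)^+$. Along suitable sequences this is half of the best previously known rate, even without private caches. Finally, when $KM_a/N$ and $KM_p/N$ are integers, we achieve a closed-form rate that never exceeds that of Singh et al. and is within a factor of two of optimal.

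## I. Introduction

Coded caching, due to Maddah-Ali and Niesen [1], fills the caches before the demands are known, so that one transmission can later serve several users. Their scheme, the MAN scheme, treats users with dedicated caches. Yu, Maddah-Ali and Avestimehr [2] showed that, for large caches, no placement improves on it.

Hachem et al. [3] introduced the multi-access network, in which each of $K$ users reads $L$ consecutive caches on a ring of $K$ caches. Schemes for it appear in [4]–[7], improved lower bounds in [8], and an exact large-memory result for $L=K-2$ in [9]. The best general rate known to us is that of Wan, Wei, Cheng and Caire [10]. For caches of size $tN/K$, with integer $t\le K/L$, they achieve

$$\frac{(K-tL)(K-tL+t)}{K(t+1)}.\tag{1}$$

They prove that (1) is optimal for their placement, and within a factor of two of optimal among uncoded placements.

Singh, Mahesh and Rajan [11] added a private cache at each user, obtaining the Cyclic Wrap-Around Multi-Access plus Private (CW-MAP) setting. They gave a cut-set bound and an achievable rate [11, Thms. 1 and 2], and showed that the two meet when $\epsilon\le1/K$. This region shrinks as $K$ grows, and no bound on the gap is given outside it.

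We work with the set of users who *lack* a subfile. With coded access caches, any rotation-invariant distribution of this set can be realized without wasting memory. The only requirement is that the private caches pay for the short runs of users who hold the subfile. We then choose distributions that admit efficient delivery.

### A. Our Contributions

All results assume $1\le L<K\le N$. Optimality is over arbitrary placements unless stated otherwise.

- For $\epsilon\le1/3$ and $M_p\ge\binom L2\epsilon^2N$, the optimal rate equals the MAN rate for dedicated caches of size $LM_a+M_p$. For $L=2$, this settles more than half of all memory pairs, for every $K$.
- For $\epsilon\le L^L/(L+1)^{L+1}$, the optimal rate tends to $\epsilon/(1-\epsilon)$ as $K\to\infty$, however the memory is split.
- We find the asymptotically optimal rate as $\epsilon$, $L/K$ and $M_p/M_a$ tend to zero, with no restriction on $L\epsilon$. In this limit, (1) can be twice the optimum.
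- We find the limit of the optimal rate as $L\to\infty$ with $\epsilon\le M_p/N$ both fixed.
- When $KM_a/N$ and $KM_p/N$ are integers, we extend (1) to private caches. The resulting rate never exceeds that of [11, Thm. 2], and is within a factor of two of optimal.

Several tools come from earlier work. Re-encoding runs of consecutive users across the access caches is due to Fang et al. [12], who used it for secure caching. The use of minors as delivery coefficients on the ring is due to [10]. Our lower bounds adapt the two converse arguments of [2]. One of our distributions is Shearer's measure [13], whose threshold on the line is known [14].

*Organization of the paper:* Section II contains the model and preliminaries. Section III states the results and proves the lower bounds. The schemes are given in Section IV and the optimality proofs in Section V. Section VI contains numerical comparisons, and Section VII concludes.

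*Notation:* $[a,b]=\{a,\dots,b\}$, $[b]=[1,b]$ and $a^+=\max(a,0)$. Users and caches are indexed by $\mathbb Z_K$. We set $\binom ab=0$ if $b<0$ or $b>a$. The field $\mathbb F$ is a sufficiently large finite field of characteristic two.

## II. System Model and Preliminaries

### A. System Model

The library $W=(W_1,\dots,W_N)$ consists of independent uniform files of $B$ bits. Sizes and entropies are measured in files. User $u$ reads its private cache, of size $M_p$, and the access caches $u,\dots,u+L-1$, each of size $M_a$. We write $Z_u$ for all this content.

1. *Placement phase:* Each cache stores an arbitrary function of $W$. A placement is *file-wise* if each cache stores a separate function of each file. Uncoded placements are file-wise, and so are all placements constructed here.
2. *Delivery phase:* User $u$ requests $W_{d_u}$. The server broadcasts a function $X$ of $W$ and the demands, and each user must recover its file from $(X,Z_u)$.

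The rate is the largest size of $X$ over all demand vectors, repeated requests included. Its infimum over all schemes and all $B$ is $R^*$. We assume $0<LM_a+M_p<N$ and put

$$\gamma_a=\frac{KM_a}N,\quad\gamma_p=\frac{KM_p}N,\quad\gamma=\gamma_a+\gamma_p,\quad\mu=\frac{M_a+M_p}{N},\quad n=K\epsilon .$$

Convex combinations of achievable points are achievable by memory sharing. If $LM_a=N$, a $[K,L]$ MDS code gives rate zero [3]. Pieces of files may have arbitrary real sizes, since rounding leaves $O(1)$ bits per file, which can be sent uncoded.

### B. MAN Scheme

Let $n$ be an integer. Each file is split into equal subfiles $W_{j,A}$ with $|A|=n$, and $W_{j,A}$ is held by the users outside $A$. For each set $S$ of $n-1$ users, the server sends $\bigoplus_{u\notin S}W_{d_u,S\cup\{u\}}$. The rate is $n/(K-n+1)$.

Let $R_D(\epsilon)$ be the linear interpolation of these values in $n=K\epsilon$. Then

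$$\frac{\epsilon}{1-\epsilon+1/K}\le R_D(\epsilon)\le\frac{\epsilon}{1-\epsilon}.\tag{2}$$

The left inequality follows from convexity. The right one holds because both interpolated values have denominator at least $K-n$.

### C. An Auxiliary Function

Define

$$\Lambda(\epsilon,\mu)=\sum_{j\ge0}(\epsilon-j\mu)^+=s\epsilon-\binom s2\mu,\qquad s=\lceil\epsilon/\mu\rceil .\tag{3}$$

For $M_p=0$, this quantity appears in the uncoded-placement bound [10, Thm. 2]. We have $\Lambda(\epsilon,\mu)=\mu\Lambda(\epsilon/\mu,1)$. The function $\Lambda(y,1)$ interpolates $y(y+1)/2$ linearly between integers, so

$$\Lambda(y,1)\ge y(y+1)/2.\tag{4}$$

Also, $\Lambda$ is non-increasing in $\mu$. The product $\mu\Lambda$ is non-decreasing in $\mu$, because on each piece its derivative is $s(\epsilon-(s-1)\mu)\ge0$.

## III. Main Results

### A. Lower Bounds on the Optimal Rate

**Theorem 1.**

(a) Let $\delta_i=M_p+M_a\mathbb 1\{i\le K-L\}$. For every $s\in[K]$,

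$$R^*\ge s\epsilon-\sum_{i=1}^{s-1}\frac{s-i}{N-i}\,\delta_i .\tag{5}$$

(b) Let $\nu,r\ge1$ be integers with $k=\nu+r\le K$. Put $b=\lfloor(N-1)/\nu\rfloor$ and $M'=M_p+\min(k-1,L)M_a$. If $b(k+1)\ge2N$, then

$$R^*\ge\epsilon\Big(1+\frac{2\nu}{r+1}\Big)-\frac{\nu(\nu+1)}{r(r+1)}\,\frac{M'}N .\tag{6}$$

Schemes with file-wise placement obey (6) without the condition on $b$.

*Proof of (a).* Fix a scheme of rate $R$. Let user $j$ request $W_j$, and put $Z^j=(Z_1,\dots,Z_{j+1})$, with $Z^{-1}$ empty. Decodability gives

$$H(X|Z^{j-1},W_{[j]})\ge H(W_{j+1}|Z^j,W_{[j]})+H(X|Z^j,W_{[j+1]}).$$

Summing over $j$, we obtain

$$R\ge\sum_{j=0}^{s-1}H(W_{j+1}|Z^j,W_{[j]}).\tag{7}$$

Let $f_{j,i}$ be the average of $H(W_{i+1}|Z^j,W_{[i]})$ over all relabelings of the files. It is non-increasing in both indices, and (7) gives $R\ge\sum_{j<s}f_{j,j}$. User $i+1$ adds at most $\delta_i$ to the content seen by users $1,\dots,i$. Hence

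$$N\epsilon-\sum_{i=1}^j\delta_i\le H(W|Z^j)=\sum_{i=0}^{N-1}f_{j,i}\le\sum_{i=0}^{j-1}f_{i,i}+(N-j)f_{j,j}.$$

Put $\rho_j=\epsilon-\sum_{i=1}^j\delta_i/(N-i)$. The left side above equals $\sum_{i<j}\rho_i+(N-j)\rho_j$. Therefore $E_j=\sum_{i<j}(f_{i,i}-\rho_i)$ satisfies $(N-j)E_{j+1}\ge(N-j-1)E_j$. Since $E_0=0$, we get $E_s\ge0$. Thus $R\ge\sum_{j<s}\rho_j$, which is (5). ∎

*Proof of (b).* Let $Z_0$ be the content of the access caches $k,\dots,L$, which is empty if $k>L$. Every user $u\in[k]$ reads $Z_0$, and $H(Z_u|Z_0)\le M'$.

Partition the library into groups $U_1,\dots,U_\nu$ of $b$ files each and a group $U_0$ of $c=N-b\nu\ge1$ files. Fix a file $W_*$ in $U_0$, and write $U_{<l}=(U_0,\dots,U_{l-1})$.

For $i\in[2-\nu,r+1]$ and $j\in[b]$, consider the following demand. Each $u\in[k]$ with $u-i+1\in[\nu]$ requests the $j$th file of $U_{u-i+1}$, and all other users request $W_*$. Let $Y_i$ collect the $b$ broadcasts with index $i$. Put $T_i=(Y_i,\dots,Y_{r+1})$, with $T_{r+2}$ empty, and define

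$$\Phi(u,l)=H(W|Z_u,U_{<l},T_{u-l+2}).$$

For $l\in[\nu]$ and $u\in[r+l]$, user $u$ decodes $U_l$ from $Y_{u-l+1}$. Therefore

$$\Phi(u,l)-\Phi(u,l+1)=H(Y_{u-l+1}|Z_u,U_{<l},T_{u-l+2})\le H(Y_{u-l+1}|Z_0,U_{<l},T_{u-l+2}).$$

We sum over all these pairs $(u,l)$. For fixed $l$, the right sides add up to $H(T_{2-l}|Z_0,U_{<l})\le H(W|Z_0,U_{<l})$. For fixed $u$, the left sides telescope, and $\Phi(u,\nu+1)=0$. This gives

$$\sum_{u=1}^r\Phi(u,1)+\sum_{l=1}^\nu H(W|Z_{r+l},U_{<l})\le\sum_{l=1}^\nu H(W|Z_0,U_{<l}).\tag{8}$$

If $i>u$, user $u$ decodes $W_*$ from each broadcast in $Y_i$. Hence $H(Y_i|Z_u,U_0)\le b(R-H(W_*|Z_u))$, and for $u\le r$,

$$\Phi(u,1)\ge H(W|Z_u,U_0)-(r+1-u)\,b\,\big(R-H(W_*|Z_u)\big).\tag{9}$$

Both (8) and (9) hold under every relabeling of the files and of the $k$ users, so we average them. Let $N\eta$ be the average of $H(W|Z_u)$, and let $\eta+\Delta$ be the average of $H(W_*|Z_u)$. Then $\eta\ge\epsilon$, and $\Delta\ge0$ by subadditivity. For a file-wise placement the files are independent given $Z_u$, so $\Delta=0$.

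After averaging, subadditivity gives

$$H(W|Z_u,U_{<l})\ge N\eta-|U_{<l}|(\eta+\Delta)=(\nu-l+1)b\eta-(c+(l-1)b)\Delta .$$

The averaged terms in the chain rule for $H(W|Z_0)$ are non-increasing. Hence, again after averaging,

$$H(W|Z_0,U_{<l})\le\frac{(\nu-l+1)b}{N}H(W|Z_0)\le(\nu-l+1)b\Big(\eta+\frac{M'}N\Big).$$

Substituting these bounds in (8) and (9) yields

$$\frac{r(r+1)}2b(R-\eta)\ge r\nu b\eta-\frac{\nu(\nu+1)}2b\frac{M'}N+\frac k2\big(b(k+1)-2N\big)\Delta .$$

The last term is non-negative under either hypothesis, and (6) follows from $\eta\ge\epsilon$. ∎

**Remark 1.** Since $(s-i)/(N-i)\le s/N$, the bound (5) implies the cut-set bound of [11]. For $k>L$, (6) is the dedicated-cache bound of [2, Thm. 4]. For $k\le L$, it is sharper because the caches common to the $k$ users are left out of $M'$.

### B. Achievable Rates

Let $\theta(\epsilon)$ be the linear interpolation, in $n=K\epsilon$, of the values

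$$\theta(i/K)=\binom Ki^{-1}\sum_{\ell=1}^{L-1}\ell\binom{K-\ell-2}{i-2},\qquad i\in[0,K].\tag{10}$$

Also put $\lambda_L=L^L/(L+1)^{L+1}$, which exceeds $1/(\mathrm e(L+1))$.

**Theorem 2.** The following worst-case rates are achievable.

(a) The rate $R_D(\epsilon)$, if $M_p\ge N\theta(\epsilon)$.

(b) The rate $\epsilon/(1-\epsilon)$, if $\epsilon\le\lambda_L$.

(c) If $\gamma_a$ and $\gamma_p$ are integers, then with uncoded placement, the rate

$$\frac{n(n+\gamma)}{K(\gamma+1)}=\epsilon\Big(1+\frac{n-1}{\gamma+1}\Big).\tag{11}$$

(d) If $n=mg$ for positive integers $m,g$ with $e=K-m(L+g)\ge0$, the rate

$$\frac{\epsilon(g+1)}2\prod_{i=1}^g\Big(1+\frac{m-1}{e+i}\Big).\tag{12}$$

*Proof.* The schemes are given in Section IV. ∎

**Remark 2.** The rate (11) never exceeds that of [11, Thm. 2]. In the placement of [11], where $\gamma_a\ge1$, a subfile reaches one arc of $\gamma_aL$ users through the access caches. It is also stored privately by a uniformly chosen set of $\gamma_p$ of the other $G=n+\gamma_p$ users. By (7), every delivery for that placement has rate at least

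$$\sum_{j=1}^n\frac{G-j+1}K\,\frac{\binom{G-j}{\gamma_p}}{\binom G{\gamma_p}}=\frac{(\gamma_p+1)\binom{G+1}{\gamma_p+2}}{K\binom G{\gamma_p}}=\epsilon\Big(1+\frac{n-1}{\gamma_p+2}\Big).$$

This is at least (11). It is strictly larger when $\gamma_a\ge2$ and $n\ge2$, and the ratio is unbounded.

### C. Optimality Results

**Theorem 3.** Let $n\le\lfloor K/3\rfloor+1$, which holds whenever $\epsilon\le1/3$.

(a) If $M_p\ge N\theta(\epsilon)$, then $R^*=R_D(\epsilon)$. The condition holds if $M_p\ge\binom L2\epsilon^2N$, and also if $\epsilon\le1/K$.

(b) If $\epsilon\le\lambda_L$, then for every split of the memory,

$$\frac{\epsilon}{1-\epsilon+1/K}\le R^*\le\frac\epsilon{1-\epsilon}.$$

Among file-wise placements, (a) holds without the restriction on $n$.

**Theorem 4.**

(a) If $\xi=4\sqrt\epsilon+L/K<1$, then

$$1-2\epsilon\le\frac{R^*}{\Lambda(\epsilon,\mu)}\le\frac{M_a/(1-\xi)+2M_p}{M_a+M_p}.\tag{13}$$

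In particular, $R^*/\Lambda(\epsilon,\mu)\to1$ when $\epsilon$, $L/K$ and $M_p/M_a$ tend to zero.

(b) Let $L\to\infty$ with $\epsilon$ and $p=M_p/N>0$ fixed. If $\epsilon\le p$, then $R^*\to\epsilon(1+\epsilon/p)$. Among file-wise placements, this limit holds without the condition $\epsilon\le p$.

**Lemma 1.** If $\gamma_a$ and $\gamma_p$ are integers, the rate (11) is less than $2R^*$.

These statements are proved in Section V.

**Remark 3.** Let $M_p=0$ and $\gamma_a=t$, where $t$ divides $n$. Then (1) equals $\frac{2t}{t+1}\Lambda(\epsilon,\mu)$. As $\epsilon$ and $L/K$ tend to zero, we have $t\to\infty$. By Theorem 4(a), the rate (1) is then asymptotically twice the optimum, which our scheme attains.

## IV. Achievability Scheme

### A. Motivating Example

**Example 1.** Take $K=N=5$, $L=2$ and $M_a=M_p=1$, so that $n=2$. The scheme of [11] has rate $2/3$ here. We reproduce the MAN placement, which has ten subfiles $W_{j,A}$ with $|A|=2$.

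If $A=\{x-1,x+1\}$, the subfile must reach user $x$ and the pair $x+2,x+3$. We store it in one private cache and one access cache.

Each remaining subfile must reach three consecutive users $x,x+1,x+2$. Split it into halves $Y'_x,Y''_x$, and let access cache $k$ store

$$Y'_{k-2},\qquad Y''_{k-2}\oplus Y'_{k-1},\qquad Y''_{k-1}.$$

From caches $u$ and $u+1$, user $u$ recovers both halves for $x=u-2,u-1,u$.

This placement uses $(M_a,M_p)=(5/4,1/2)$. Moving one fifth of each access-cached subfile into the private caches of the users it serves gives $(1,1)$. MAN delivery then has rate $5/10=1/2$, which is optimal by Theorem 3(a).

### B. Placement from a Distribution

For $A\subseteq\mathbb Z_K$, a *run* of $A$ is a maximal arc of $\mathbb Z_K\setminus A$. A run is *short* if it has fewer than $L$ users.

**Lemma 2.** Let $\pi$ be a rotation-invariant distribution on the subsets of $\mathbb Z_K$, with $\Pr(u\in A)=\epsilon$. Let $\theta$ be the probability that a given user lies in a short run. Split each file into subfiles $W_{j,A}$ of size $\pi(A)$. If $M_p\ge N\theta$, there is a file-wise placement from which each user $u$ recovers every $W_{j,A}$ with $u\notin A$.

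*Proof.* We first construct a code for each run length $\ell\in[L,K]$. An explicit code of this kind is given in [12, Thm. 1], and we include a short existence proof.

Let $Y_x\in\mathbb F^L$, for $x\in\mathbb Z_K$, be blocks, where $Y_x$ is wanted by users $x,\dots,x+\ell-1$. Cache $k$ stores $\ell$ linear combinations of the entries of $Y_{k-\ell+1},\dots,Y_{k-L+1}$. Treat all coefficients as distinct indeterminates.

User $u$ sees $\ell L$ equations in the $\ell L$ entries of $Y_{u-\ell+1},\dots,Y_u$. Number the rows and columns from zero. Row $i$ comes from cache $u+\lfloor i/\ell\rfloor$, and column $i$ comes from block $u-\ell+1+\lfloor i/L\rfloor$. The $i$th diagonal entry is therefore an indeterminate if

$$\lfloor i/\ell\rfloor\le\lfloor i/L\rfloor\le\lfloor i/\ell\rfloor+\ell-L .$$

The first inequality holds because $L\le\ell$. The second is the first applied to $\ell L-1-i$. Hence the determinant is a nonzero polynomial. Over a large field, one choice of coefficients makes all $K$ determinants nonzero. In this code, each cache stores $1/L$ of the amount that a user recovers.

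Now fix a file. For each $\ell\ge L$, let $Y_x$ be the concatenation of the subfiles that have $[x,x+\ell-1]$ as a run. The subfile with $A=\emptyset$ is instead cut into $K$ equal blocks, with $\ell=K$. By rotation invariance, blocks with the same $\ell$ have the same size. Each user wants a total of $1-\epsilon-\theta$ from these blocks.

Choose $\beta\in[0,1]$ with $LM_a=N\beta(1-\epsilon-\theta)$. This is possible because $M_p\ge N\theta$. Apply the code to a fraction $\beta$ of every block, which fills the access caches exactly. Each user stores privately the rest of the blocks it wants, and the subfiles for which it lies in a short run. This takes $N(1-\epsilon)-LM_a=M_p$. ∎

### C. Proof of Theorem 2(a)

For integer $n$, let $\pi$ be uniform on the $n$-subsets. A run of length $\ell<L$ through a given user has $\ell$ possible positions. The two users bounding it belong to $A$, and the other $n-2$ elements of $A$ lie among $K-\ell-2$ users. So the short-run probability is (10).

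For general $n$, mix the uniform distributions for $\lfloor n\rfloor$ and $\lceil n\rceil$. Apply Lemma 2, and use MAN delivery for each of the two set sizes. ∎

### D. Proof of Theorem 2(b)

*Placement phase:* Call two distinct users *adjacent* if their cyclic distance is at most $L$. Call a set *independent* if it contains no adjacent pair. An independent set has no short run. Let $\Gamma(A)$ consist of $A$ and all users adjacent to it. Following Shearer [13], define

$$z(V)=\sum_{I\subseteq V\text{ independent}}(-\epsilon)^{|I|},\qquad\pi(A)=\sum_{I\supseteq A\text{ independent}}(-1)^{|I|-|A|}\epsilon^{|I|}.$$

Thus $\pi(A)=\epsilon^{|A|}z(\mathbb Z_K\setminus\Gamma(A))$ if $A$ is independent, and $\pi(A)=0$ otherwise.

We check that $\pi\ge0$. Let $z_j$ be the value of $z$ on an arc of $j\le K-L$ users, with $z_j=1$ for $j\le0$. For $j\ge1$, we have $z_j=z_{j-1}-\epsilon z_{j-L-1}$. Put $q=L/(L+1)$, so that $\epsilon\le\lambda_L=q^L(1-q)$. By induction, $z_j\ge qz_{j-1}>0$, because

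$$z_j\ge(1-\epsilon q^{-L})z_{j-1}\ge qz_{j-1}.$$

For nonempty independent $A$, the set $\mathbb Z_K\setminus\Gamma(A)$ is a union of mutually non-adjacent arcs. So $\pi(A)$ is $\epsilon^{|A|}$ times a product of such $z_j$, and is positive. For $A=\emptyset$, we use the fact that an independent set contains at most one of $L$ fixed consecutive users:

$$\pi(\emptyset)=z_{K-L}-L\epsilon z_{K-2L-1}\ge(q^{L+1}-L\epsilon)z_{K-2L-1}\ge0 .$$

By Möbius inversion, $\sum_{A\supseteq S}\pi(A)$ equals $\epsilon^{|S|}$ for independent $S$, and zero otherwise. So $\pi$ is a rotation-invariant distribution. A random set $\mathbf A\sim\pi$ contains each user with probability $\epsilon$, and Lemma 2 applies with $\theta=0$.

If $S$ avoids $\Gamma(u)$, then $\Pr(S\cup\{u\}\subseteq\mathbf A)=\epsilon\Pr(S\subseteq\mathbf A)$. By inclusion–exclusion, the event $\{u\in\mathbf A\}$ is independent of $\mathbf A\setminus\Gamma(u)$.

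*Delivery phase:* For $u\notin S$, put $A(u,S)=\{u\}\cup(S\setminus\Gamma(u))$. Let $A$ be an independent set containing $u$, and put $P=\Pr(\mathbf A\setminus\Gamma(u)=A\setminus\{u\})$. The independence just shown gives

$$\pi(A)=\epsilon P,\qquad\sum_{S:\,u\notin S,\ A(u,S)=A}\pi(S)=(1-\epsilon)P .$$

Hence $W_{d_u,A}$ can be partitioned into pieces $W^{u,S}$ of size $\frac\epsilon{1-\epsilon}\pi(S)$, one for each $S$ in this sum. For each independent $S$, the server sends

$$X_S=\bigoplus_{u\notin S}W^{u,S}.$$

The total rate is $\epsilon/(1-\epsilon)$.

*Decodability:* Let $v\notin S$. For $u\ne v$, we have $v\notin A(u,S)$, so user $v$ holds $W^{u,S}$. It therefore recovers $W^{v,S}$ from $X_S$, and so obtains all its missing pieces. ∎

### E. An Independence Lemma

Vectors $h_x$ in a space $V$ of dimension $D$ are in *general position* if any $D$ or fewer of them are linearly independent. Vandermonde vectors have this property. Modulo some of the vectors, the remaining ones are again in general position.

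For a set $Q$, let $h_Q\in\bigwedge^{|Q|}V$ be the exterior product of the $h_x$ with $x\in Q$. Its $\binom D{|Q|}$ coordinates are minors. We use two standard facts. First, $h_Q$ vanishes modulo $h_x$ if $x\in Q$. Second, for $h_x\neq0$, we have $h_x\wedge y=0$ if and only if $y$ vanishes modulo $h_x$.

**Lemma 3.** Starting at position $x_0$, lay tiles consecutively, with total length at most $K$. There are $m$ identical marked tiles, and $e$ unmarked tiles of prescribed lengths in a prescribed order. For each of the $\binom{m+e}m$ interleavings, let $Q$ be the set of first positions of the marked tiles. Suppose the vectors at the positions occurring in these sets are in general position in dimension $D\ge m+e$. Then the vectors $h_Q$ are linearly independent.

*Proof.* We use induction on $m+e$. If $m=0$ or $e=0$, there is only one vector, and it is nonzero.

Otherwise, reduce a relation $\sum c_Qh_Q=0$ modulo $h_{x_0}$. The terms that begin with a marked tile vanish. The others form an instance with parameters $(m,e-1)$ in dimension $D-1$, so their coefficients are zero.

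The relation now reads $h_{x_0}\wedge\sum c_Qh_{Q\setminus\{x_0\}}=0$. Hence the inner sum vanishes modulo $h_{x_0}$. This is an instance with parameters $(m-1,e)$, so the remaining coefficients are zero. ∎

In the next two subsections, subfiles are vectors over $\mathbb F$ and are processed symbol by symbol.

### F. Proof of Theorem 2(c)

*Placement phase:* Consider all tilings $T$ of $\mathbb Z_K$ by $\gamma_a$ access tiles of length $L$, $\gamma_p$ private tiles of length one, and $n$ holes of length one. Split each file into equal subfiles $W_{j,T}$.

For each access tile $[k-L+1,k]$ of $T$, store $W_{j,T}$ in access cache $k$. For each private tile, store it in that user's private cache. By rotational symmetry, the memory constraints hold with equality. The users lacking $W_{j,T}$ form the set $A(T)$ of holes.

For a hole $u$, let $\omega(T,u)$ be the word listing the types of the $\gamma$ access and private tiles, read from $u+1$. There are $\binom\gamma{\gamma_a}$ words. For each $u$ and each word, there are $\binom{n-1+\gamma}{n-1}$ tilings. The number of subfiles is therefore

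$$F=\frac Kn\binom\gamma{\gamma_a}\binom{n-1+\gamma}{n-1}.$$

*Delivery phase:* Take $h_u\in\mathbb F^{n+\gamma}$, for $u\in\mathbb Z_K$, in general position. For each word $\omega$, send

$$X_\omega=\sum_u\ \sum_{T:\,u\in A(T),\ \omega(T,u)=\omega}W_{d_u,T}\,h_{A(T)\setminus\{u\}}.$$

The rate is $\binom\gamma{\gamma_a}\binom{n+\gamma}{n-1}/F$, which is (11).

*Decodability:* User $v$ subtracts the terms with $v\notin A(T)$ and reduces modulo $h_v$. This removes every remaining term with $u\ne v$. The terms left are indexed by the interleavings, starting at $v+1$, of $n-1$ holes with the tiles of $\omega$. Their coefficient vectors are independent by Lemma 3, in dimension $n-1+\gamma$. ∎

### G. Proof of Theorem 2(d)

*Placement phase:* Tile $\mathbb Z_K$ by $m$ marked tiles of length $L+g$ and $e$ unmarked tiles of length one. Let $Q$ be the set of first positions of the marked tiles. There are $F=\frac Km\binom{m-1+e}{m-1}$ such sets.

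Put $I_x=[x,x+g-1]$ and $A(Q)=\bigcup_{x\in Q}I_x$. Each set $A(Q)$ has $mg=n$ elements and no short run. Apply Lemma 2 to the uniform distribution on these sets, and write $W_{j,Q}$ for the subfiles.

*Delivery phase:* Take two families in general position, $h_x\in\mathbb F^{m-1+e+g}$ and $h'_x\in\mathbb F^{g+1}$, for $x\in\mathbb Z_K$. Send

$$X=\sum_Q\sum_{x\in Q}\sum_{u\in I_x}W_{d_u,Q}\;h_{Q\setminus\{x\}}\otimes h'_{I_x\setminus\{u\}}.$$

The rate is $\binom{m-1+e+g}{m-1}\binom{g+1}2/F$, which is (12).

*Decodability:* User $v$ subtracts the terms with $v\notin A(Q)$. Let $J=[v-g+1,v]$. The user reduces the first tensor factor modulo the $g$ vectors $h_y$ with $y\in J$, and the second modulo $h'_v$.

In each remaining term, $v\in I_y$ for exactly one $y\in Q$, and this $y$ lies in $J$. If $y\ne x$, the first factor vanishes. If $y=x$ and $u\ne v$, the second factor vanishes. With bars denoting the reductions, the user is left with

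$$\sum_{x\in J}\Big(\sum_{Q\ni x}W_{d_v,Q}\,\bar h_{Q\setminus\{x\}}\Big)\otimes\bar h'_{I_x\setminus\{v\}}.$$

The sets $I_x\setminus\{v\}$, for $x\in J$, arise from interleaving $g-1$ marked unit tiles with one unmarked tile of length $K-g$, starting at $v+1$. By Lemma 3 in dimension $g$, the second factors are independent. So the user obtains each inner sum.

For fixed $x$, the sets $Q\setminus\{x\}$ arise from interleaving $m-1$ marked and $e$ unmarked tiles, starting at $x+L+g$. Their elements lie in $[x+L+g,\,x+K-L-g]$, which is disjoint from $J$ modulo $K$. Lemma 3 in dimension $m-1+e$ now separates the subfiles in each inner sum. These are all the subfiles that $v$ lacks. ∎

## V. Optimality in Large Memory Regimes

### A. Proof of Theorem 3

We first show that $R^*\ge R_D(\epsilon)$. Choose an integer $\nu\le K/3$ with $\nu\le n\le\nu+1$. If $\nu=0$, then (5) with $s=1$ gives $R^*\ge\epsilon=R_D(\epsilon)$.

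Otherwise, apply (6) with $r=K-\nu$, so that $M'/N=1-\epsilon$. Since $N\ge3\nu$, we have $b\ge2$, and hence

$$2N\le2(b+1)\nu\le3b\nu\le bK .$$

So the condition of Theorem 1(b) holds. The right side of (6) is affine in $\epsilon$. It equals $\nu/(r+1)$ at $\epsilon=\nu/K$, and $(\nu+1)/r$ at $\epsilon=(\nu+1)/K$. It therefore coincides with $R_D$ on this interval. For file-wise placements, the same argument allows every $\nu\le K-1$.

The rate claims now follow from Theorem 2(a), Theorem 2(b) and (2).

It remains to verify the sufficient conditions in (a). By (10), $\theta(\epsilon)=0$ for $\epsilon\le1/K$, and

$$\theta(i/K)\le\binom L2\frac{i(i-1)}{K(K-1)}.$$

Write $n=i+\phi$ with $i=\lfloor n\rfloor\le K-1$. The interpolated value of $i(i-1)$ is

$$i(i-1+2\phi)=\frac i{i+1}\big(n^2-(1-\phi)^2\big)\le\frac{K-1}Kn^2 .$$

Thus $\theta(\epsilon)\le\binom L2\epsilon^2$. ∎

For $L=2$, the region $\epsilon\le1/3$, $M_p/N\ge\epsilon^2$ occupies a fraction $2\int_0^{1/3}(1-\epsilon-\epsilon^2)\,d\epsilon=43/81$ of the triangle of memory pairs. The region $\epsilon\le1/K$ occupies less than $2/K$.

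### B. Proof of Theorem 4(a)

Put $y=\epsilon/\mu$. We have $\epsilon<1/16$ and $L\mu\ge1-\epsilon$.

*Lower bound.* Since $y\le L\epsilon/(1-\epsilon)$, the integer $s=\lceil y\rceil$ is at most $K$. For $i<s$, we have $i/N\le\epsilon/(1-\epsilon)$, and hence $N/(N-i)\le1+2\epsilon$. By (5),

$$R^*\ge s\epsilon-(1+2\epsilon)\binom s2\mu=\Lambda(\epsilon,\mu)-2\epsilon\binom s2\mu .$$

Since $(s-1)\mu\le\epsilon$, (3) gives $\binom s2\mu\le\Lambda(\epsilon,\mu)$. This proves the lower bound.

*Upper bound for $M_p=0$.* Put

$$m_0=\lfloor(1-2\sqrt\epsilon)K/L\rfloor,\qquad\kappa=1-2\sqrt\epsilon-L/K>0 .$$

Then $m_0/K\ge\kappa/L\ge\kappa\mu$, and in particular $m_0\ge1$. We share memory between instances of Theorem 2(d) so that the average of $mg$ is $n$:

- If $n\ge m_0$, take $m=m_0$ and $g\in\{\lfloor n/m_0\rfloor,\lceil n/m_0\rceil\}$.
- If $n<m_0$, take $g=1$ and $m\in\{\lfloor n\rfloor,\lceil n\rceil\}$. Here $m=0$ stands for the MDS scheme of rate zero.

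In each instance, $m\le m_0$ and $mg\le2n+1$. Hence

$$e+1\ge2\sqrt\epsilon K-2n\ge\sqrt\epsilon K>0,$$

so the integer $e$ is non-negative, as required. Also $(m-1)g\le2n$. The product in (12) is therefore at most

$$\exp\frac{(m-1)g}{e+1}\le\exp(2\sqrt\epsilon)\le\frac1{1-2\sqrt\epsilon}.$$

Without this product, the rates $mg(g+1)/(2K)$ average to $\Lambda(\epsilon,m_0/K)$ in both cases. The monotonicity properties in Section II-C give

$$\Lambda(\epsilon,m_0/K)\le\Lambda(\epsilon,\kappa\mu)\le\Lambda(\epsilon,\mu)/\kappa .$$

Since $(1-2\sqrt\epsilon)\kappa\ge1-\xi$, we obtain

$$R^*\le\Lambda(\epsilon,\mu)/(1-\xi).\tag{14}$$

*Upper bound for general $M_p$.* Split each file into two parts of sizes $(L+y)M_a/N$ and $(1+y)M_p/N$. These sizes add up to one.

Serve the first part with the access caches alone. Its parameters are

$$\mu'=\frac1{L+y},\qquad\epsilon'=\frac y{L+y}=\frac{\epsilon}{L\mu+\epsilon}\le\epsilon .$$

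By (14), it costs at most $\frac{M_a}{N}\Lambda(y,1)/(1-\xi)$.

Serve the second part with the private caches and the MAN scheme. Its missing fraction is $y/(1+y)$. By (2) and (4), it costs at most $\frac{M_p}Ny(1+y)\le\frac{2M_p}N\Lambda(y,1)$.

Adding the two costs and using $\Lambda(\epsilon,\mu)=\mu\Lambda(y,1)$ gives (13). ∎

### C. Proof of Theorem 4(b)

Store a fraction $LM_a/N$ of each file in the access caches with an MDS code. Use the MAN scheme on the remaining fraction $\epsilon+p$. By (2), the rate is at most $(\epsilon+p)\epsilon/p$.

For the converse, fix $r$ and put $\nu=\lceil r\epsilon/p\rceil$. As $L\to\infty$, we have $K,N\to\infty$ and $M'/N\to p$. If $\epsilon\le p$, then $\nu\le r$, so $b(k+1)/N\to(k+1)/\nu>2$. Thus (6) applies for all large $L$. For file-wise placements, it applies without this check.

Letting $L\to\infty$ and then $r\to\infty$ gives the lower bound $\epsilon+2\epsilon^2/p-\epsilon^2/p=\epsilon(1+\epsilon/p)$. ∎

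### D. Proof of Lemma 1

Take $s=\lceil n/(\gamma+1)\rceil$. For $i<s$, we have $i(\gamma+1)\le K$. Since $N\ge K$,

$$\frac{\delta_i}{N-i}\le\frac\gamma{K-i}\le\frac{\gamma+1}K .$$

By (5), (3) and (4),

$$R^*\ge\Lambda\Big(\epsilon,\frac{\gamma+1}K\Big)\ge\frac\epsilon2\Big(1+\frac n{\gamma+1}\Big).$$

This exceeds half of (11). ∎

## VI. Numerical Comparison

Table I uses the system $K=N=30$, $L=3$ considered in [11]. Bold rates are exactly optimal.

**Table I.** Rates and lower bounds, rounded to three decimals.

| $(M_a,M_p)$ | Rate of [11] | Theorem 2 (part) | Theorem 1 | Cut-set bound [11] |
|---|---|---|---|---|
| $(6,1)$ | 5.417 | 0.825 (c) | 0.550 | 0.367 |
| $(6,4)$ | 2.630 | **0.348** (a) | 0.348 | 0.267 |
| $(7,3)$ | 2.083 | **0.240** (a) | 0.240 | 0.200 |
| $(8,2)$ | 1.467 | **0.148** (a) | 0.148 | 0.133 |
| $(9,0)$ | 2.000 | 0.111 (b) | 0.107 | 0.100 |

In the last row, (1) gives $0.120$. The gain over (1) is larger for long access windows. For $K=N=5080$, $L=100$, $M_a=50$ and $M_p=0$, the rate (1) is $0.0401$. Theorem 2(d), with $m=40$ and $g=2$, gives $0.0255$. The bound (5), with $s=2$, gives $R^*\ge0.0216$.

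## VII. Conclusions and Directions for Future Work

For $L<K\le N$, we determined the optimal CW-MAP rate exactly on the region of Theorem 3(a), and asymptotically in the regimes of Theorems 3(b) and 4. At integer memory points, we determined it within a factor of two. The full trade-off remains open, and we point out three questions.

1. The bounds in (13) do not meet when $M_p$ is comparable to $M_a$, or when $K/L$ is bounded. What is the optimal rate in these cases?
2. Without private caches, how far beyond $\lambda_L$ can the rate $\epsilon/(1-\epsilon)$ be achieved?
3. Our schemes generally need a subpacketization that is exponential in $K$. Can the same limits be approached with smaller files?
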